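\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\tr}{^{\rm T}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{\bf Position Feedback for Revolute Manipulators:\\
An Exact Condition for Linear-Gain Speed Bounds,\\
Attained by a Luenberger-style Observer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which robot manipulators can be made, by feedback from positions alone, to satisfy a global speed estimate with exponential decay and with linear gains from sensor noise and from the impulse of disturbance torques. The joints are revolute, their angles are measured with turn counts, and any unactuated joints have viscous friction. A causal feedback with this property exists if and only if the free motion has a \emph{heading}: a Lipschitz conserved vector in whose direction the joints drift, unless they meet friction. In that case the constant-gain observer of Celani suffices, with no a priori velocity bound. Combined with any state feedback that consists of linear damping and a bounded Lipschitz term, it yields the estimate. Without noise and disturbances, every motion of that loop converges exponentially to a motion of the state-feedback loop.

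The result is compared with existing semiglobal and global designs.

A heading is constructed for every two-joint arm and, by KAM theory, for three-joint arms that are plane-symmetric anthropomorphic or have large base inertia. A frictionless three-joint wrist with no heading is exhibited.
\end{abstract}

\section{INTRODUCTION}

Velocity observers for manipulators are designed mainly in order to close a feedback loop with position sensors only. The simplest ones have constant gains \cite{NT,BN,Celani}. Since Coriolis forces are quadratic in the velocity, these gains are chosen according to a velocity bound, and the resulting controllers are normally proved to work on a bounded set of initial states. The same is true of the general high-gain separation principles \cite{TP,AK}, and for nonlinear systems at large the restriction cannot be removed \cite{MPD}. Global results for mechanical systems have been obtained by changes of coordinates \cite{Bes,VOSS}, by dynamically scaled gains \cite{AOV,ROS}, and for particular control laws \cite{BNreg,Loria}.

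The observer of Celani \cite{Celani} is a copy of the manipulator with linear innovation terms and with a saturation in the Coriolis term. It converges from every initial estimate, provided that the true velocities stay below the saturation levels. The question of what it can achieve in position feedback is left open in \cite{Celani}. The difficulty is that the loop must first bring the manipulator below those levels, from speeds at which the estimate may be entirely wrong.

This paper shows that the answer is decided by the free motion of the manipulator. The benchmark is a property that velocity feedback provides at once: the speed decays exponentially to a bound that is affine in the size of the noise and of the disturbance impulses. For revolute manipulators with friction at any unactuated joints, it is proved that position feedback can provide this property if and only if the free motion has a certain conservation law, here called a heading. If there is no heading, then no causal controller has the property, however nonlinear or complex. If there is one, then the observer of \cite{Celani} provides it with fixed gains, and it obeys a global separation principle for every feedback made of linear damping and a bounded Lipschitz term.

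Both alternatives occur among ordinary mechanisms. All two-joint arms have a heading. So does the plane-symmetric anthropomorphic arm, where it is built from KAM tori. A frictionless wrist can lose its heading when its tool is turned by a right angle.

Section \ref{main} states and proves the characterization. Section \ref{comp} relates it to earlier work, and Section \ref{appl} applies it to the Pendubot and to three-joint manipulators.

Throughout, $\norm{\cdot}$ is the Euclidean norm, $\T^n=\R^n/2\pi\mathbb Z^n$, $e_i$ is the $i$-th coordinate vector, and $a_+=\max(a,0)$. The letter $c$ denotes positive constants that may change from line to line.

\section{MAIN RESULT}\label{main}

Consider a rigid manipulator with $n$ revolute joints,
\begin{equation}\label{robot}
M(q)\ddot q+C(q,\dot q)\dot q+F\dot q+g(q)=Hu+d,\qquad y=q+\nu .
\end{equation}
Here $q\in\R^n$, so that full turns are counted, and $v=\dot q$ is not measured. The friction matrix $F=F\tr\ge0$ and the input matrix $H\in\R^{n\times m}$ are constant. The disturbance $d$ is locally integrable, and the noise $\nu$ is measurable and locally bounded. The following standard properties are used.

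\smallskip
\noindent\textbf{P1.} $M$ and $g$ are smooth and $2\pi$-periodic in each $q_i$, and $M=M\tr>0$.

\noindent\textbf{P2.} $C$ is formed from the Christoffel symbols of $M$; in particular $\dot M-2C$ is skew-symmetric.
\smallskip

\noindent The only further assumption is the following.

\smallskip
\noindent\textbf{A1.} $HH\tr+F>0$.
\smallskip

\noindent It says that unactuated joints have friction. A fully actuated manipulator may have $F=0$.

The state feedbacks considered are
\begin{equation}\label{sf}
u=U(t,q,v)=-\kappa H\tr v+U_0(t,q,v),
\end{equation}
where $\kappa>0$ and $U_0$ is bounded, continuous, and globally Lipschitz in $(q,v)$ uniformly in $t$. Put
\[
\norm{\nu}_t=\sup_{[0,t]}\norm{\nu},\qquad
[d]_t=\sup\Big\{\int_J\norm{d}\ :\ J\subseteq[0,t]\text{ an interval of length at most }1\Big\}.
\]
Note that $[d]_t\le\sup_{[0,t]}\norm d$. By A1 and the energy balance, under \eqref{sf} there are $k,\lambda>0$ such that all solutions satisfy
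\begin{equation}\label{speed}
\norm{v(t)}\le k\,e^{-\lambda t}\norm{(q(0),v(0))}+k\big(1+[d]_t+\norm{\nu}_t\big).
\end{equation}
The problem is to obtain \eqref{speed} from $y$ alone.

A \emph{position feedback} is any causal map from measurable, locally bounded signals $y$ to locally integrable signals $u$. It has \emph{finite gain} if for each $T$ there is $c_T$ such that $\norm{u(t)}\le c_T(1+\norm y_t)$ for $t\le T$. Every globally Lipschitz controller with a fixed initial state has finite gain. So does the observer of \cite{Celani} connected to \eqref{sf}, that is,
\begin{equation}\label{obs}
\begin{aligned}
\dot{\hat q}&=\hat v-\theta\alpha(\hat q-y),\\
\dot{\hat v}&=\hat f-\theta^2\beta(\hat q-y),\\
\hat f&=-M^{-1}(y)\big(C(y,\sigma_V(\hat v))\sigma_V(\hat v)+F\hat v+g(y)-Hu\big),\\
u&=U(t,y,\hat v).
\end{aligned}
\end{equation}
In \eqref{obs}, $\alpha,\beta,\theta$ are positive constants and $\sigma_V$ saturates the $i$-th component at $\pm V_i$.

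The condition is expressed through the system
\begin{equation}\label{forced}
M(q)\ddot q+C(q,\dot q)\dot q=w .
\end{equation}
Its solutions with $w=0$, the geodesics of $M$, are called \emph{free motions}. Let $|v|_M=(v\tr M(q)v)^{1/2}$. By P2,
\begin{equation}\label{energy}
\Big|\frac{d}{dt}|v|_M\Big|\le c\norm w
\end{equation}
along \eqref{forced}. Hence the free motions define a flow $\phi_t$ on the compact set
\[
\Sigma=\{(q,v)\in\T^n\times\R^n:\ |v|_M=1\}.
\]
A \emph{first integral} is a function on $\Sigma$ that is constant along $\phi_t$.

\begin{definition}
A \emph{heading} is a Lipschitz first integral $P:\Sigma\to\R^n$ for which there is $L>0$ such that every free motion in $\Sigma$ satisfies
\begin{equation}\label{heading}
\int_0^L\big(P\tr v+v\tr Fv\big)\,dt>0 .
\end{equation}
\end{definition}

The definition involves only $M$ and $F$. For $F=0$, \eqref{heading} reads $P\tr(q(L)-q(0))>0$: each free motion keeps advancing in the direction of its own value of $P$.

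\begin{theorem}\label{thm}
Under P1, P2 and A1 the following are equivalent.
\begin{enumerate}
\item[(i)] The manipulator has a heading.
\item[(ii)] For some position feedback and some $k,\lambda>0$, \eqref{speed} holds for all initial states, all $d$ and all $\nu$.
\item[(iii)] For some finite-gain position feedback and some $k,\lambda>0$, \eqref{speed} holds for all initial states and all $d$, with $\nu=0$.
\item[(iv)] For every feedback \eqref{sf} there are $\alpha,\beta,V$ and $\lambda>0$ such that, for each $\gamma>0$ and all sufficiently large $\theta$, the loop \eqref{robot}, \eqref{obs} has these two properties.
\begin{enumerate}
\item[(a)] All solutions are defined for $t\ge0$, and there is $k$ such that they all satisfy
\[
\norm{v(t)}\le k\,e^{-\lambda t}\norm{(v(0),\hat v(0),\hat q(0)-q(0))}+k\big(1+[d]_t+\norm\nu_t\big).
\]
\item[(b)] If $d=0$ and $\nu=0$, then for every solution there is a solution $(q^*,v^*)$ of the state-feedback loop \eqref{robot}, \eqref{sf} such that
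\[
\norm{(q-q^*,v-v^*)}+\norm{(\hat q-q,\hat v-v)}=O(e^{-\gamma t}).
\]
\end{enumerate}
\end{enumerate}
\end{theorem}

The constant implied in (b) depends on the initial state. The parameters $\alpha,\beta,V,\theta$ do not.

Setting $\hat q(0)=\hat v(0)=0$ shows that (iv) implies (ii) and (iii). It remains to prove that (i) implies (iv), and that each of (ii) and (iii) implies (i).

\subsection{Two inequalities}

The first lemma says that a motion which is almost free, and meets little friction, covers a distance comparable to its speed.

\begin{lemma}\label{travel}
If there is a heading, then there is $\varepsilon>0$ with the following property. Let $q$ solve \eqref{forced} on $[0,1]$, with $s=|v(0)|_M>0$,
\[
\int_0^1\norm w\le\varepsilon s,\qquad \int_0^1v\tr Fv\le\varepsilon s^2 .
\]
Then $\max_{t\le1}\norm{q(t)-q(0)}\ge\varepsilon s$.
\end{lemma}

\begin{proof}
The constants below do not depend on $s$ or on the small number $\varepsilon$. By \eqref{energy}, $s/2\le|v|_M\le2s$. Parametrize the motion by its length $\ell\in[0,\bar\ell]$ in the metric $M$, so that $s/2\le\bar\ell\le2s$. Put $e=v/|v|_M$ and $x=(q,e)\in\Sigma$. Then
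\[
\frac{dq}{d\ell}=e,\qquad \frac{de}{d\ell}=-M^{-1}(q)C(q,e)e+p,\qquad \norm p\le c\,\frac{\norm w}{|v|_M^2}.
\]
Consequently
\[
\int_0^{\bar\ell}\norm p\,d\ell\le c\varepsilon,\qquad \int_0^{\bar\ell}e\tr Fe\,d\ell\le4\varepsilon\bar\ell .
\]
By Gronwall's inequality,
\begin{equation}\label{gron}
\dist\big(x(\ell+h),\phi_h x(\ell)\big)\le c\int_\ell^{\ell+h}\norm p\qquad(0\le h\le L).
\end{equation}
Since $P$ is a Lipschitz first integral, summing \eqref{gron} over consecutive intervals gives $\norm{P(x(\ell))-P_0}\le c\varepsilon$ for all $\ell$, where $P_0=P(x(0))$. The point is that this bound does not depend on $\bar\ell$.

Let $c_0>0$ be the minimum over $\Sigma$ of the integral in \eqref{heading}. For small $\varepsilon$, by \eqref{gron} again,
\[
\int_{jL}^{(j+1)L}\big(P_0\tr e+e\tr Fe\big)\,d\ell\ge c_0/2\qquad\text{whenever }(j+1)L\le\bar\ell .
\]
If $\bar\ell\ge L$, add these inequalities. With $\ell_1=L\lfloor\bar\ell/L\rfloor\ge\bar\ell/2$ the result is
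\[
P_0\tr\big(q(\ell_1)-q(0)\big)\ge\Big(\frac{c_0}{4L}-4\varepsilon\Big)\bar\ell\ge\frac{c_0}{8L}\,\bar\ell .
\]
If $\bar\ell<L$, use $\norm{e(\ell)-e(0)}\le c(\ell+\varepsilon)$ instead. It gives a fixed $\ell_0\in(0,L]$ such that $\norm{q(\ell)-q(0)}\ge\ell\norm{e(0)}/2$ for $\ell\le\ell_0$; take $\ell=\bar\ell\ell_0/L$. In both cases the displacement reaches a fixed positive multiple of $s$. Decreasing $\varepsilon$ completes the proof.
\end{proof}

It follows that a low-pass filter sees a fixed fraction of the velocity, however fast the manipulator moves, up to terms due to friction and forcing.

\begin{lemma}\label{filter}
If there is a heading, then there is $K_0$ with the following property. Let $J$ be an interval of any length $\tau>0$. On $J$ let $q$ solve \eqref{forced}, and let $\tau\dot z=v-z+r$ with $r\in L^2(J)$. Then
\[
\int_J\norm v^2\le K_0\Big[\int_J\big(v\tr Fv+\norm z^2+\norm r^2\big)+\tau\Big(\int_J\norm w\Big)^2\Big].
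\]
\end{lemma}

\begin{proof}
Use $t/\tau$ as time, multiply $v,z,r$ by $\tau$, and multiply $w$ by $\tau^2$. This reduces the claim to the case $J=[0,1]$. Let $B^2$ be the expression in square brackets and $s=|v(0)|_M$. By \eqref{energy}, $\max\norm v\le c(s+B)$, so it is enough to prove $s\le cB$.

Suppose that $s>0$ and $B\le\eta s$, with $\eta\le\min(\varepsilon,1)$. Lemma \ref{travel} gives $\max\norm{q(t)-q(0)}\ge\varepsilon s$. On the other hand $\norm{\dot z}_{L^2}\le cs$, so
\[
\max\norm z^2\le\norm z_{L^2}^2+2\norm z_{L^2}\norm{\dot z}_{L^2}\le c\eta s^2 .
\]
Therefore $q(t)-q(0)=z(t)-z(0)+\int_0^t(z-r)$ has norm at most $c\sqrt\eta\,s$. For a small fixed $\eta$ this is a contradiction.
\end{proof}

\subsection{Proof that (i) implies (iv)}

Take $\beta\ge1$, $\alpha=1+\beta$, $\tau=1/\theta\le1$ and $\lambda\in(0,1]$. The constants $c$ do not depend on the solution, nor on any of $\beta,\lambda,V,\theta$ that has not yet been fixed.

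\emph{Step 1: energy balance.} Set $\zeta=\theta(\hat q-q)$ and $z=\hat v-\zeta$. Then \eqref{obs} becomes
\begin{equation}\label{zz}
\tau\dot z=v-z+r,\qquad \tau\dot\zeta=z-v-\beta\zeta+(1+\beta)\theta\nu,\qquad r=\tau\hat f-\theta\nu .
\end{equation}
Let $D=\kappa HH\tr$ and $N=D+F$, so that $N>0$ by A1. The manipulator obeys \eqref{forced} with
\[
w=-Fv-D(z+\zeta)+HU_0-g+d .
\]
Fix $T$ in the interval of existence and put
\[
X^2=\norm v^2+\norm z^2+\norm\zeta^2,\quad Q=v\tr Fv+\norm z^2+\norm\zeta^2,\quad \Delta=1+\tau\norm V^2+\beta\theta\norm\nu_T .
\]
Because of the saturation, $\norm{\hat f}\le c(X+1+\norm V^2)$. Hence, on $[0,T]$,
\begin{equation}\label{rw}
\norm r\le c(\tau X+\Delta),\qquad \norm w\le c(X+1)+\norm d .
\end{equation}
Consider
\[
W=\tfrac12\big(v\tr M(q)v+\tau z\tr Nz+\tau\norm\zeta^2\big)\le cX^2 .
\]
In its derivative the terms $v\tr Dz$ cancel, leaving
\begin{align*}
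\dot W={}&-v\tr Fv+z\tr Fv-z\tr Nz-\beta\norm\zeta^2+\zeta\tr(z-v-Dv)\\
&+z\tr Nr+(1+\beta)\theta\,\zeta\tr\nu+v\tr(HU_0-g+d).
\end{align*}
Now $2z\tr Fv\le v\tr Fv+z\tr Nz$ and $\zeta\tr(z-v-Dv)\le\frac\beta2\norm\zeta^2+cX^2/\beta$. Thus, for a constant $c_1>0$,
\begin{equation}\label{Wdot}
\dot W\le-c_1Q+c(\beta^{-1}+\tau)X^2+cX\Delta+\norm v\norm d .
\end{equation}

\emph{Step 2: the missing dissipation.} The function $Q$ need not dominate $\norm v^2$ pointwise, but it does so on average. By Lemma \ref{filter} and \eqref{rw}, on each interval $J\subseteq[0,T]$ of length $\tau$,
\[
\int_JX^2\le c\int_J\big(Q+\tau^2X^2+\Delta^2\big)+c\Big(\int_J\norm d\Big)^2 .
\]
For small $\tau$ the term $\tau^2X^2$ is absorbed by the left side. Define
\[
S^2=\max_{t\le T}e^{2\lambda t}W(t),\qquad E=\int_0^Te^{\lambda t}\norm d\,dt .
\]
Divide $[0,T]$ into intervals of length $\tau$ and a shorter remainder. On each interval $e^{2\lambda t}$ varies by a factor of at most $e^2$. On the remainder use $X^2\le Q+cW$. Summation gives
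\begin{equation}\label{avg}
\int_0^Te^{2\lambda t}X^2\le c\int_0^Te^{2\lambda t}(Q+\Delta^2)+cE^2+c\tau S^2 .
\end{equation}

\emph{Step 3: proof of (a).} Integrate the derivative of $e^{2\lambda t}W$, using \eqref{Wdot} and \eqref{avg}. For a constant $c_2>0$,
\begin{align*}
e^{2\lambda T}W(T)\le W(0)&+\int_0^Te^{2\lambda t}\Big[-\big(c_2-c(\beta^{-1}+\tau+\lambda)\big)X^2+cX\Delta+c\Delta^2\Big]dt\\
&+c\,(E^2+SE+\tau S^2).
\end{align*}
Fix $\beta$ large and $\lambda$ small, so that $c(\beta^{-1}+\tau+\lambda)\le c_2/2$ for all small $\tau$. The square bracket is then at most $c\Delta^2$. The same argument applies at every earlier final time, and $\Delta,E,S$ are nondecreasing in $T$. Hence
\[
S^2\le W(0)+c\Delta^2e^{2\lambda T}+c\,(E^2+SE+\tau S^2).
\]
For small $\tau$ it follows that $S\le c(\sqrt{W(0)}+\Delta e^{\lambda T}+E)$. In particular no solution escapes in finite time. Since $e^{-\lambda T}E\le c[d]_T$,
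\begin{equation}\label{final}
\norm{v(T)}\le c_*\Big(e^{-\lambda T}\sqrt{W(0)}+1+\frac{\norm V^2}{\theta}+\beta\theta\norm\nu_T+[d]_T\Big),
\end{equation}
where $c_*$ depends on neither $V$ nor $\theta$. Now fix $V_i=3c_*$ for all $i$, and require $\theta\ge\norm V^2$. Then \eqref{final} gives (a).

\emph{Step 4: proof of (b).} Let $d=0$ and $\nu=0$. By \eqref{final}, $|v_i|\le V_i$ after a finite time. From then on the situation is that of \cite{Celani}: $\sigma_V(v)=v$, and therefore $\norm{\hat f-\dot v}\le L_V\norm{\hat v-v}$ with $L_V$ independent of $\theta$. With $e=z-v$, \eqref{zz} gives $\dot e=-\theta e+\hat f-\dot v$ and $\dot\zeta=\theta(e-\beta\zeta)$. As $\hat v-v=e+\zeta$,
\[
\tfrac12\tfrac{d}{dt}\big(\norm e^2+\norm\zeta^2\big)\le-\big(\theta/2-2L_V\big)\big(\norm e^2+\norm\zeta^2\big).
\]
Write the state-feedback loop as $\dot x=G(t,x)$, $x=(q,v)$, and let $\Lambda$ be a Lipschitz constant of $G$ in $x$ on $\{\norm v\le\norm V+1\}$. Increase $\gamma$ if necessary so that $\gamma\ge2\Lambda$, and require $\theta/2-2L_V\ge\gamma$. The observation error is then $O(e^{-\gamma t})$. Thus the actual motion satisfies $\dot x=G(t,x)+p(t)$ with $\norm{p(t)}\le Ae^{-\gamma t}$ for some $A>0$.

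Consider the continuous functions $h$ on $[T_1,\infty)$ with $\sup e^{\gamma t}\norm{h(t)}\le2A/\gamma$. Take $T_1$ so large that $\norm h\le1$ and $\norm v\le\norm V$ there. The map
\[
h\ \mapsto\ -\int_t^\infty\big[G(s,x+h)-G(s,x)-p(s)\big]\,ds
\]
sends this set to itself and is a contraction, with factor at most $1/2$, in the weighted norm. For its fixed point, $x^*=x+h$ solves $\dot x^*=G(t,x^*)$. By \eqref{energy} this solution extends backward to $t=0$. This proves (b). \hfill$\square$

\subsection{Proof that (ii) or (iii) implies (i)}

Without a heading there are long, almost free motions that stay comparatively close to their starting point.

\begin{lemma}\label{hide}
Suppose that there is no heading. Then for each $\varepsilon\in(0,1)$ there are solutions of \eqref{forced}, on arbitrarily long intervals $[0,T]$, that start and end in $\Sigma$ and satisfy
\[
\int_0^T\norm w\le\varepsilon,\qquad \max_{t\le T}\norm{q(t)-q(0)}\le\varepsilon T,\qquad \int_0^T\norm{Fv}\le\varepsilon T .
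\]
\end{lemma}

\begin{proof}
\emph{Step 1: first integrals from steering costs.} For $x,x'\in\Sigma$ let $\delta(x,x')$ be the infimum of the cost $\int\norm w$ over the solutions of \eqref{forced}, of any duration, that lead from $x$ to $x'$, with angles taken modulo $2\pi$. The triangle inequality holds, and $\delta(x,\phi_tx)=0$ for $t\ge0$.

Let $q^0,q^1$ be the free motions that start at nearest lifts of $x,x'$. Let $\chi$ be smooth on $[0,1]$, equal to $0$ near $0$ and to $1$ near $1$. The curve $(1-\chi)q^0+\chi q^1$ is within $c\dist(x,x')$ of $q^0$ in the $C^2$ norm. Hence
\begin{equation}\label{join}
\delta(x,\phi_1x')\le c\dist(x,x'),
\end{equation}
and this bound is achieved in unit time.

The flow preserves the Liouville measure, so by Poincar\'e's theorem recurrent points are dense in $\Sigma$. If $x''$ is recurrent, there are $t_j\to\infty$ with $\phi_{t_j}x''\to\phi_{-1}x''$. By \eqref{join}, $\delta(\phi_tx'',x'')=0$ for all $t\ge0$. Therefore
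\[
\delta(x,x')\le\delta(x,\phi_2x'')+\delta(x'',x')\le c\dist(x,\phi_1x'')+c\dist(x'',\phi_{-1}x').
\]
Letting $x''\to\phi_{-1}x'$ gives $\delta(x,x')\le c\dist(x,x')$. So $\delta$ is Lipschitz, and by continuity $\delta(\phi_tx,x)=0$ for all $x$ and all $t\ge0$.

It follows that $\rho(x,x')=\delta(x,x')+\delta(x',x)$ is a pseudometric and that each $\rho(x,\cdot)$ is a Lipschitz first integral. Call $K_x=\{\rho(x,\cdot)=0\}$ the \emph{class} of $x$. It is compact and invariant. Define the compact convex set, possibly empty,
\[
\mathcal R_x=\Big\{\int v\,d\mu\ :\ \mu\text{ an invariant probability measure on }K_x,\ \int v\tr Fv\,d\mu=0\Big\}.
\]

\emph{Step 2: $0\in\mathcal R_x$ for some $x$.} Suppose otherwise. For each $x$ choose $\xi\in\R^n$ such that $\xi\tr\bar v>0$ for all $\bar v\in\mathcal R_x$. We claim that, for small $r>0$,
\begin{equation}\label{pos}
\int\big(r\,\xi\tr v+v\tr Fv\big)\,d\mu>0
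\end{equation}
for every invariant probability measure $\mu$ on $\{\rho(x,\cdot)\le r\}$. Indeed, if \eqref{pos} failed for $r_j\to0$ and measures $\mu_j$, then $\int\xi\tr v\,d\mu_j\le0$ and $\int v\tr Fv\,d\mu_j\to0$. A weak limit of the $\mu_j$ would contradict the choice of $\xi$.

Cover $\Sigma$ by finitely many of the open sets $\{\rho(x_j,\cdot)<r_j\}$ so obtained, with vectors $\xi_j$. Set
\[
\psi_j=\frac{(r_j-\rho(x_j,\cdot))_+}{\sum_i(r_i-\rho(x_i,\cdot))_+},\qquad P=\sum_j\psi_j\,r_j\xi_j .
\]
These are Lipschitz first integrals. If $\mu$ is an invariant probability measure on $\Sigma$, then each $\psi_j\mu$ is invariant, and \eqref{pos} yields $\int(P\tr v+v\tr Fv)\,d\mu>0$. If \eqref{heading} failed for every $L$, a weak limit as $L\to\infty$ of the time averages along the offending motions would contradict this inequality. So $P$ is a heading, contrary to the hypothesis.

\emph{Step 3: the motions.} Let $0\in\mathcal R_x$ and $K=K_x$. The measures that realize an extreme point of $\mathcal R_x$ form a compact face of the set of invariant probability measures, so one of them is ergodic. By Carath\'eodory's theorem, $0=\sum_{i=1}^l a_i\bar v_i$ is a convex combination of extreme points. By Birkhoff's theorem there are $x_i\in K$ whose free motions have mean velocity $\bar v_i$. Choose them in the supports of the ergodic measures; then $Fv\equiv0$ along these motions.

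Fix a large integer $j$. There is $T_1$ such that every point of $K$ can be steered to every $x_i$ in time at most $T_1$, at cost at most $\varepsilon/(jl)$. To see this, cover $K$ by finitely many small balls with centers $x'\in K$. First use \eqref{join} to reach $\phi_1x'\in K$, and then a fixed cheap path from $\phi_1x'$ to $x_i$.

Follow the free motion from $x_1$ for the time $a_1T'$, and steer to $x_2$. Follow its free motion for the time $a_2T'$, and continue in this way back to $x_1$. Repeat the round $j$ times. The total cost is at most $\varepsilon$, so the speed is bounded by \eqref{energy}. The total duration is $T\ge jT'$. As $T'\to\infty$, the net displacement in $\R^n$ over one round is $o(T')$, and the displacement within a round is at most $cT'$. Thus
\[
\max\norm{q(t)-q(0)}\le j\,o(T')+cT',\qquad \int_0^T\norm{Fv}\le c\,jlT_1 .
\]
Take $j\ge2c/\varepsilon$ and then $T'$ large.
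\end{proof}

Suppose now that there is no heading but that (ii) or (iii) holds. Fix $T_0\ge1$ and take a motion from Lemma \ref{hide}, with $q(0)\in[0,2\pi]^n$. Put $s=T/T_0$ and $q_s(t)=q(st)$ for $t\le T_0$. Then $q_s$ solves \eqref{forced} with $w_s(t)=s^2w(st)$. Its velocity $v_s$ satisfies $|v_s(0)|_M=|v_s(T_0)|_M=s$, and
\[
\int_0^{T_0}\norm{w_s}\le\varepsilon s,\qquad \int_0^{T_0}\norm{Fv_s}\le\varepsilon T_0s,\qquad \norm{q_s}_{T_0}\le c+\varepsilon T_0s .
\]
In case (ii) choose $\nu=-q_s$. Then $y\equiv0$, and the controller output $u$ is an integrable function that does not depend on $s$. In case (iii) choose $\nu=0$. Then $\norm{u}\le c_{T_0}(1+c+\varepsilon T_0s)$. In either case $q_s$ is a closed-loop solution for
\[
d=w_s+Fv_s+g(q_s)-Hu ,
\]
and $[d]_{T_0}+\norm\nu_{T_0}\le c(T_0)(1+\varepsilon s)$. Apply \eqref{speed} at $t=T_0$, divide by $s$, and let $s\to\infty$. This gives
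\[
1\le c\,k\,e^{-\lambda T_0}+k\,c(T_0)\,\varepsilon ,
\]
with $c$ independent of $T_0$. Taking $T_0$ large and then $\varepsilon$ small yields a contradiction. Theorem \ref{thm} is proved. \hfill$\square$

\begin{remark}
The heading is only a certificate; it does not appear in \eqref{obs}. Property (b) requires no stability assumption on \eqref{sf}, and it transfers any global convergence of the state-feedback loop to the observer-based loop. As an example, let $H=I$, let $q_d$ be a $C^2$ reference with bounded $\dot q_d$ and $\ddot q_d$, and take
\[
U=-\kappa(v-\dot q_d)-\tanh(q-q_d)+M(q)\ddot q_d+C(q,\dot q_d)\dot q_d+F\dot q_d+g(q),
\]
with $\kappa>\sup\norm{C(q,\dot q_d)}$. The function $\frac12|v-\dot q_d|_M^2+\sum_i\log\cosh(q_i-q_{d,i})$ and Barbalat's lemma show that this law tracks $q_d$ from every state. If there is a heading, so does \eqref{obs}.
\end{remark}

\begin{remark}
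Let $F=0$. Applying \eqref{heading} to a motion and to its time reversal shows that $P(q,v)\ne P(q,-v)$. Consequently (ii) and (iii) fail as soon as one free motion accumulates both at a state and at its reverse. For a frictionless manipulator, a nontrivial conservation law is thus indispensable.
\end{remark}

\section{Comparisons and Relations with Existing Results}\label{comp}

In \cite{Celani} the inequalities $|v_i|\le V_i$ are a hypothesis on the motion. In Theorem \ref{thm} they are produced by the loop, from any initial state. In \cite{NT,BN,TP,AK} the gains are chosen after a bounded set of initial states; here one choice serves all of them. The usual high-gain argument needs an observer that is faster than the plant. Lemma \ref{filter} replaces that argument in the regime where the plant is arbitrarily faster than the observer.

The global designs of \cite{Bes,VOSS} need coordinates that remove the quadratic velocity terms. A heading is not a change of coordinates, and it need not be differentiable or injective in $v$. The observer of \cite{AOV} and the tracking controller of \cite{ROS} apply to general inertia matrices by means of dynamic scaling. A hybrid gain schedule with local convergence is given in \cite{CDL}. Global practical tracking under bounded disturbances is treated in \cite{Dri}, and funnel control from position measurements, for an arm released from rest, in \cite{PJ}. These works give sufficient conditions for particular controllers. Theorem \ref{thm} also has a converse, valid for all causal controllers. As far as the existence of an estimate \eqref{speed} is concerned, nonlinear, scheduled or adaptive gains can therefore achieve nothing that \eqref{obs} does not.

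Linear filters give global set-point regulation \cite{BNreg}, and uniform global asymptotic tracking is stated in \cite{Loria} for a filtered PD law with feedforward. There is no conflict with the converse proved here. That converse concerns the robust estimate \eqref{speed}, and it does not exclude nominal global convergence in the absence of a heading.

The proof draws on several known ideas. Bounding the size of the state by past inputs and outputs is the subject of input-output-to-state stability \cite{KSW}. Deducing energy decay from an observability inequality, and the inequality from a condition on geodesics, is familiar for damped waves \cite{RT,Har}; the case $P=0$ of \eqref{heading} is the analogue of the geometric control condition. The use of small total forcing, and its link with Lipschitz first integrals, follows the strong chains of Easton \cite{Eas} and the barriers of Fathi and Pageault \cite{FP}. The vectors $\int v\,d\mu$ are Schwartzman's asymptotic cycles \cite{Sch}. What is new here is the heading condition, its equivalence with a feedback property, and its verification for the mechanisms below.

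\section{Application to the Pendubot and to Three-Joint Manipulators}\label{appl}

The following test is used. Let $P$ be a Lipschitz first integral. Suppose that along free motions $P\tr v$ is the sum of a positive continuous function on $\Sigma$ and the time derivative of a bounded function on $\Sigma$. Then \eqref{heading} holds for large $L$, so $P$ is a heading for every $F\ge0$.

For a serial arm on a fixed base, $M$ is a trigonometric polynomial that does not depend on $q_1$. Hence $p_1=(Mv)_1$ is a first integral. If $F$ is diagonal and every joint but the first has friction, then $P=\varepsilon p_1e_1$ is a heading for small $\varepsilon>0$, because the integrand in \eqref{heading} is positive definite in $v$. The results below need no friction at all.

\subsection{Inertia that depends on one angle}

\begin{proposition}\label{one}
If $M$ depends on only one joint angle, then there is a heading for every $F\ge0$.
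\end{proposition}

\begin{proof}
Let the angle be $q_n$, and write $v=(v',v_n)$ and $M=\begin{pmatrix}B&b\\ b\tr&M_{nn}\end{pmatrix}$. The vector $p=Bv'+bv_n$ is a first integral, and on $\Sigma$
\[
p\tr B^{-1}p+(M_{nn}-b\tr B^{-1}b)\,v_n^2=1 .
\]
Therefore $\eta=(1-\max_{q_n}p\tr B^{-1}(q_n)p)_+$ is a Lipschitz first integral with $\eta\le cv_n^2$. It follows that $\eta\sgn v_n$ is a Lipschitz first integral as well. Let $a=B^{-1}b$, let $\bar a$ be its mean over $q_n$, and put
\[
P=\big(p,\ p\tr\bar a+\eta\sgn v_n\big).
\]
Then
\[
P\tr v=p\tr B^{-1}p+\eta|v_n|+p\tr\big(\bar a-a(q_n)\big)v_n .
\]
The last term is the derivative of a bounded function. The sum of the first two is positive, since $p=0$ implies $\eta=1$ and $v_n\ne0$.
\end{proof}

The proposition covers every two-joint arm. For the Pendubot, in the notation of \cite{Celani}, $M_{11}=\pi_1+\pi_2+2\pi_3\cos q_2$ and $M_{12}=\pi_2+\pi_3\cos q_2$. With $\bar a$ the mean of $M_{12}/M_{11}$, the heading is
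\[
P=\Big(p_1,\ \bar ap_1+\Big(1-\frac{p_1^2}{\pi_1+\pi_2-2\pi_3}\Big)_+\sgn v_2\Big).
\]
Thus (iv) holds for every fully actuated two-joint arm. It holds for the Pendubot provided that the elbow has some friction, however small, as A1 requires.

\subsection{Three-joint arms}

For a serial three-joint arm write
\[
M=\begin{pmatrix}M_{11}&b\tr\\ b&B\end{pmatrix},\qquad B=\begin{pmatrix}B_{22}&B_{23}\\ B_{23}&B_{33}\end{pmatrix}.
\]
Here $M_{11}$ and $b$ depend on $(q_2,q_3)$. The block $B$ is the inertia with the first joint locked, so it depends only on $q_3$. In an anthropomorphic arm, links 2 and 3 move in a plane through the first axis. If their mass is symmetric about that plane, then $b=0$. No integrability of the free motion is assumed below.

\begin{theorem}\label{three}
A serial arm with three revolute joints has a heading, for every $F\ge0$, in each of the following cases:
\begin{enumerate}
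\item[(1)] $b=0$, as for the plane-symmetric anthropomorphic arm with any masses and lengths;
\item[(2)] the arm is arbitrary, and a sufficiently large constant base inertia $J$ is added to $M_{11}$.
\end{enumerate}
\end{theorem}

The proof uses the Whitney-smooth KAM theorem \cite{Pos} in its version with a parameter (\cite{BHT}, \cite[Ch.~2]{BHS}). The following consequence of it is enough.

\smallskip
\noindent\textbf{KAM theorem.} \emph{Let $h$ be real analytic near a closed disc $Y\subset\R^2$, with $\nabla h$ a diffeomorphism near $Y$. Fix $\varkappa>0$ and a complex neighborhood of $\T^2\times Y\times[-1,1]$. Let $f(\vartheta,I,\mu)$ be real analytic and sufficiently small on that neighborhood. Then there is a $C^1$ map $\Psi:\T^2\times Y\times[-1,1]\to\T^2\times\R^2\times\R$, which tends to the inclusion in the $C^1$ norm as $f\to0$, with the following property. The torus $\Psi(\T^2\times\{(I,\mu)\})$ is invariant under the Hamiltonian flow of $h+f$, with $\dot\mu=0$, whenever}
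\begin{equation}\label{dio}
|j\tr\nabla h(I)|\ge\varkappa\norm j^{-2}\qquad\forall j\in\mathbb Z^2\setminus\{0\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{three}]
\emph{Step 1: reduction.} Let $(p_1,p')=Mv$ with $p'=(p_2,p_3)$. Put $a=B_{23}/B_{22}$ and $B_*=B_{33}-B_{23}^2/B_{22}$. The Hamiltonian of the free motion is $h+f$, where
\[
h=\frac{p_2^2}{2B_{22}}+\frac{(p_3-ap_2)^2}{2B_*},\qquad
f=\frac{(p_1-b\tr B^{-1}p')^2}{2(J+M_{11}-b\tr B^{-1}b)},
\]
and $J=0$ in case (1). On $\Sigma$, $h+f=1/2$. Regard $h+f$ as a Hamiltonian in $(q_2,q_3,p')$ with the parameter $\mu=p_1/R$.

In case (1) take $R>0$ small. In case (2) fix $R>4\max_{h\le1/2}|b\tr B^{-1}p'|$ and take $J$ large. In both cases $v_1=\partial f/\partial p_1$ has the sign of $p_1$ at the points of $\Sigma$ with $|\mu|\ge1/4$. Moreover, for $|\mu|\le1$ and bounded $p'$, $f$ is as small as desired on a fixed complex neighborhood.

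\emph{Step 2: the unperturbed tori.} Let $p_*=\min\sqrt{B_{22}}$ and $\eta=p_2/\sqrt{2h}$. The region $\{h>0,\ |\eta|<p_*\}$ has two components, distinguished by $\varsigma=\sgn(p_3-ap_2)$. Each is foliated by invariant tori of $h$, with analytic action-angle variables $(I,\vartheta)$. The actions are
\[
I_2=p_2,\qquad I_3=\bar ap_2+\frac{\varsigma}{2\pi}\int_0^{2\pi}\sqrt{B_*\big(2h-p_2^2/B_{22}\big)}\,dq_3 ,
\]
where $\bar a$ is the mean of $a$. The integrand has a negative second derivative in $p_2$. Hence the level curves of $h(I)$ have nonzero curvature. As $h(I)$ is positive and homogeneous of degree two, its Hessian is nonsingular. For the same reason the frequency ratio, which equals $-\partial I_3/\partial p_2$ at fixed $h$, is a function of $\eta$ with nonzero derivative.

\emph{Step 3: first integrals from KAM tori.} Let $\Sigma'=\Sigma\cap\{|\mu|<3/4\}$. We construct a Lipschitz first integral $\Phi_+:\Sigma'\to[0,1]$ that equals $0$ for $\eta\le p_*/4$ and $1$ for $\eta\ge3p_*/4$.

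Put $\eta_0=p_*/2$, and treat each of the two signs $\varsigma$ as follows. Let $Y$ be a small disc centered at the action with $h=1/2$ and $\eta=\eta_0$. Let $Y'$ be the concentric open disc of half the radius. Choose $\epsilon_0<p_*/4$ so small that the actions with $|\eta-\eta_0|\le\epsilon_0$ and $h$ near $1/2$ lie in $Y'$. Almost every frequency ratio is Diophantine with exponent $2$. Hence there are $\varkappa>0$ and a compact set $A\subset(\eta_0-\epsilon_0/2,\eta_0+\epsilon_0/2)$ of positive Lebesgue measure such that \eqref{dio} holds for all $I\in Y$ with $\eta(I)\in A$. These choices depend only on $B$.

For small $f$ the map $\Psi$ is an embedding, and its image contains $\T^2\times Y'\times[-3/4,3/4]$. On this set $\tilde\eta=\eta\circ\Psi^{-1}$ is $C^1$ with bounded derivative, and $|\tilde\eta-\eta|<\epsilon_0/4$. On the band of $\Sigma'$ where $|\eta-\eta_0|\le\epsilon_0$ and the sign is $\varsigma$, define
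\[
\Phi_+=\frac{\operatorname{meas}\big(A\cap(-\infty,\tilde\eta]\big)}{\operatorname{meas}A}.
\]
This function is Lipschitz, and it is constant along every orbit segment in the band. Indeed, if $\tilde\eta\in A$ at some point of the segment, then the segment lies on an invariant torus, where $\tilde\eta$ is constant. Otherwise $\tilde\eta$ stays in one component of $\R\setminus A$, where the numerator is constant.

Near the two edges of each band, $\Phi_+$ equals $0$ and $1$ respectively. Extend it by $0$ for $\eta<\eta_0-\epsilon_0$ and by $1$ for $\eta>\eta_0+\epsilon_0$, using the same $\epsilon_0$ for both bands. The same construction with $-\eta$ in place of $\eta$ gives $\Phi_-$.

\emph{Step 4: the heading.} Let $\Phi_0=1-\Phi_+-\Phi_-\ge0$. Where $\Phi_0>0$ we have $|\eta|<3p_*/4$, so $p_3-ap_2$ is bounded away from zero. Hence $\Phi_0\varsigma$ is a Lipschitz first integral. Let $\psi(\mu)\in[0,1]$ be Lipschitz, equal to $0$ for $|\mu|\le1/4$ and to $1$ for $|\mu|\ge1/2$. Then
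\[
P=\psi\sgn(p_1)\,e_1+(1-\psi)\big[(\Phi_+-\Phi_-)(e_2+\bar ae_3)+\Phi_0\varsigma\,e_3\big]
\]
is a Lipschitz first integral on $\Sigma$. Up to the derivative of a bounded function, $P\tr v$ equals
\begin{equation}\label{sum}
\psi\sgn(p_1)\,v_1+(1-\psi)\big[(\Phi_+-\Phi_-)(v_2+av_3)+\Phi_0\varsigma\,v_3\big].
\end{equation}
On $\Sigma'$, Hamilton's equations give $v_2+av_3=p_2/B_{22}+o(1)$ and $v_3=(p_3-ap_2)/B_*+o(1)$, uniformly as $f\to0$. So $\pm(v_2+av_3)>0$ where $\Phi_\pm>0$, and $\varsigma v_3>0$ where $\Phi_0>0$. By Step 1, $\sgn(p_1)v_1>0$ where $\psi>0$. Hence \eqref{sum} is positive and continuous on $\Sigma$, and $P$ is a heading.
\end{proof}

\subsection{A wrist with no heading}

Consider a spherical wrist with orientation $R_z(q_1)R_x(q_2)R_z(q_3)$. Its last link, together with the tool, has the inertia tensor $\diag(1/3,1,1)$ about the wrist center. This describes an elongated body of revolution mounted across the last joint axis. The other two links have isotropic inertia $\varepsilon$. Then
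\begin{equation}\label{wrist}
v\tr Mv=\tfrac13\omega_1^2+\omega_2^2+\omega_3^2+\varepsilon(2v_1^2+v_2^2),
\end{equation}
where
\[
\omega=v_1\Gamma+(v_2\cos q_3,\,-v_2\sin q_3,\,v_3),\qquad \Gamma=(\sin q_2\sin q_3,\ \sin q_2\cos q_3,\ \cos q_2).
\]

\begin{theorem}
For all small $\varepsilon>0$ and $F=0$, the wrist \eqref{wrist} has no heading. Hence, even with full actuation, no position feedback achieves \eqref{speed} for all $d$ and $\nu$, and no finite-gain position feedback achieves it with $\nu=0$.
\end{theorem}

\begin{proof}
With $F=0$, \eqref{heading} forces every free motion in $\Sigma$ to be unbounded in $\R^3$. So it is enough to find a nonconstant free motion that is periodic in $\R^3$. Start from
\[
q(0)=(0,\pi/2,0),\qquad v(0)=(0,3a,\sqrt{1-a^2}),
\]
with $a$ near $1/2$. For $\varepsilon=0$ this is a free symmetric top. Euler's equations and $\dot\Gamma=\Gamma\times\omega$ give
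\begin{align*}
\omega&=\big(3a,\ \sqrt{1-a^2}\sin2at,\ \sqrt{1-a^2}\cos2at\big),\\
\Gamma&=\big(\sqrt{1-a^2}\sin t,\ \ \cos t\cos2at-a\sin t\sin2at,\ \ -\cos t\sin2at-a\sin t\cos2at\big).
\end{align*}
On $[0,3\pi/4]$ we have $(\Gamma_1,\Gamma_2)\ne0$. Thus $q_2$ stays in $(0,\pi)$, where \eqref{wrist} is positive definite even for $\varepsilon=0$. The solution on this interval therefore depends smoothly on $(a,\varepsilon)$ near $(1/2,0)$.

At $(t,a,\varepsilon)=(\pi/2,1/2,0)$,
\[
\Gamma_3=\dot\Gamma_1=0,\qquad \Gamma_2=-\tfrac12,\qquad \partial_a\Gamma_3=\tfrac\pi2,\qquad \partial_a\dot\Gamma_1=0,\qquad \partial_t\dot\Gamma_1=-\tfrac{\sqrt3}2 .
\]
By the implicit function theorem, for small $\varepsilon$ there is $(T,a)$ near $(\pi/2,1/2)$ with $\Gamma_3(T)=\dot\Gamma_1(T)=0$. The first equation gives $q_2(T)=\pi/2$. There $\dot\Gamma_1=\Gamma_2v_3$, so the second gives $v_3(T)=0$.

The maps
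\[
S_1(q)=(q_1,\ \pi-q_2,\ -q_3),\qquad S_2(q)=(2q_1(T)-q_1,\ \pi-q_2,\ q_3)
\]
change only the signs of components of $\omega$ and $v$, so they preserve \eqref{wrist}. The first fixes $q(0)$ and reverses $v(0)$. The second fixes $q(T)$ and reverses $v(T)$. By uniqueness, $q(-t)=S_1q(t)$ and $q(2T-t)=S_2q(t)$. Hence $q(t+2T)=S_2S_1q(t)$. Since $S_2S_1$ is an involution of $\R^3$, $q(t+4T)=q(t)$.
\end{proof}

If the same body is mounted along the last axis, its inertia tensor is $\diag(1,1,1/3)$ and $M$ depends only on $q_2$. By Proposition \ref{one}, that wrist has a heading.

\section{Conclusions}

For revolute manipulators that satisfy A1, position feedback can deliver the global speed estimate \eqref{speed} exactly when the free motion has a heading. In that case the constant-gain observer of \cite{Celani} delivers it for every feedback \eqref{sf}. The undisturbed loop then enforces the velocity bound that the observer needs, and it recovers the asymptotic behavior of state feedback from every initial state. The condition has been established for all two-joint arms and for two classes of three-joint arms, and it has been shown to fail for a wrist.

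Two questions remain open. The first is to decide which frictionless arms with more joints have a heading. The second concerns disturbances measured by amplitude instead of impulse: the sufficiency proved here carries over to that setting, whereas the general proof of necessity uses short, strong pushes.

\end{document}
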